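# An exact criterion for finite quadratic variation in bilevel variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint set of a bilevel variational inequality is hidden, so a method may have to revise its answer many times. We measure these revisions by the $p$-variation of the iterates. The upper-level map $G$ is strongly monotone and Lipschitz on a real Hilbert space $H$, and the lower-level problem is solvable, Lipschitz and pseudomonotone. For $\dim H\ge4$, we prove that some deterministic convergent method always has finite quadratic variation if and only if all variational inequalities of $G$ are minimization problems for one objective function. When they are, a half-space method achieves this. When they are not, there is $p>2$ such that every deterministic convergent method has infinite $p$-variation on some instance. For affine $G$ the criterion is symmetry. In $\mathbb R^d$, $d\ge2$, the half-space method always has finite $d$-variation. For large $d$, some affine maps force an exponent of order at least $d^{1/3}/\log d$.

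**Keywords:** Variational inequality, bilevel, closed half-spaces, $p$-variation, integrability, strongly monotone, pseudomonotone.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\Pi_K$ is the projection onto a nonempty closed convex set $K\subset H$. For $G:H\to H$, we write $Sol(K,G)$ for the solution set of the variational inequality

$$\text{find } x^*\in K \text{ with } \langle Gx^*,x-x^*\rangle\ge0\quad\forall x\in K. \tag{1.1}$$

Given a nonempty closed convex set $C$ and a second map $F$, the bilevel problem $BVI(C,G,F)$ is

$$\text{find } u\in Sol(C,F) \text{ with } \langle Gu,x-u\rangle\ge0\quad\forall x\in Sol(C,F). \tag{1.2}$$

As in [1], $G$ is strongly monotone and Lipschitz, $F$ is pseudomonotone and Lipschitz, and $Sol(C,F)\neq\emptyset$.

A method learns about $Sol(C,F)$ only by evaluating $F$. It may settle near a point, discover that the point is infeasible, and have to move. If $G$ is a gradient, the moves can be kept square-summable, because each one raises the objective in proportion to its squared length. Equilibrium models, such as traffic networks with asymmetric costs, need not have an objective. We ask whether its absence forces different behaviour, and obtain three answers.

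- For $\dim H\ge3$, bounded sequences of solutions of (1.1) on decreasing sets always have finite quadratic variation exactly when $G$ has an objective function (Theorem 3.2).
- For $\dim H\ge4$, the same criterion decides whether any deterministic convergent method for (1.2) can guarantee finite quadratic variation. If it fails, the best exponent is strictly above $2$ (Theorem 3.3).
- In $\mathbb R^d$, $d\ge2$, the exponent $d$ can always be guaranteed, however badly $G$ is conditioned. Polynomial growth of the exponent with $d$ is unavoidable (Theorem 3.4).

For example, the best exponent for $Gx=(x_1-tx_2,\ x_2+tx_1,\ x_3,\ x_4)$ is $2$ when $t=0$ and lies in $(2,4]$ for every $t\ne0$.

## 2. Research overview

Many methods for (1.2) combine Korpelevich's extragradient step [2] with Yamada's hybrid steepest descent step [3]. In [1], the second projection is taken onto the enlarged half-space

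$$\{w:\langle x-\xi Fx-y,\,w-y\rangle\le\gamma\|x-y\|^2\},\qquad y=\Pi_C(x-\xi Fx),$$

and strong convergence is obtained for weakly continuous $F$, without a quantitative estimate.

For monotone lower levels, rates for gap functions are known [4, 5]. Such rates alone do not control the distance to the solution; see [6] for an obstruction in the convex case. Counting fluctuations is a standard substitute for a rate [7], and Körnlein [8] obtained metastability bounds for hybrid steepest descent. For Galerkin solutions on nested subspaces, Feischl [9] and Feischl and Niederkofler [10] bound the sum of $N$ squared increments by $O(N^{1-\delta})$ without an objective. We know of no earlier characterization of the maps that admit the quadratic bound on nested convex sets, and of no earlier exponent that depends only on the dimension.

Several of our tools come from earlier work. Algorithm 1 combines outer approximation [11, 12], the separating direction of Solodov and Tseng [13], and the enlargement in [1]. The link between objectives, cycles and integrability is classical in utility theory [14]. Lemma 3.4 is a quantitative Frobenius theorem for Lipschitz fields; compare [15]. The use of helices at many scales comes from rough vertical curves in the Heisenberg group [16, 17]. We also use a smoothed resisting oracle as in [18], averaging over directions as for steepest descent curves [19], and random projection of the greater-than matrix as in [20].

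## 3. Research content

**Definition 3.1.** A map $F$ is *pseudomonotone on $C$* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for $x,y\in C$. A map $G$ is *$\beta$-strongly monotone*, $\beta>0$, if $\langle Gx-Gy,x-y\rangle\ge\beta\|x-y\|^2$ for $x,y\in H$.

We use the following assumptions. The last is in force throughout.

- $(A_1)$ $Sol(C,F)\neq\emptyset$.
- $(A_2)$ $F$ is $L_F$-Lipschitz on $H$ and pseudomonotone on $C$.
- $(A_3)$ $G$ is $\beta$-strongly monotone and $L$-Lipschitz on $H$.

It is standard that (1.1) then has exactly one solution and that $Sol(C,F)$ is closed and convex. We denote the solution of (1.2) by $u$ and the zero of $G$ by $o$, and put $\kappa=L/\beta$.

**Definition 3.2.** Let $p\ge1$.

(i) The *$p$-variation* of a sequence is
$$V_p(x_k)=\sup_{k_0<\dots<k_m}\Big(\sum_{i=1}^m\|x_{k_i}-x_{k_{i-1}}\|^p\Big)^{1/p}.$$

(ii) A finite or infinite sequence is a *chain* if $\langle Gx_i,x_j-x_i\rangle\ge0$ whenever $i<j$. A chain is *$p$-divergent* if it is bounded and $\sum_i\|x_{i+1}-x_i\|^p=\infty$.

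(iii) A function $\varphi:H\to\mathbb R$ is an *objective* for $G$ if $Sol(K,G)=\operatorname{argmin}_K\varphi$ for every nonempty closed convex $K$.

A sequence makes at most $(V_p/\varepsilon)^p$ successive jumps of length at least $\varepsilon$. Solutions of (1.1) on decreasing sets form a chain, and subsequences of chains are chains.

**Definition 3.3.** Let $\mathcal F$ be the class of gradients of convex functions on $H$ that are $1$-Lipschitz, are sequentially weakly continuous and have a zero.

A *method* is a deterministic rule that knows $G$, queries exact values of $F$ at adaptively chosen points, and outputs $x^0,x^1,\dots$, each after finitely many queries. It is *convergent* if, for every $F\in\mathcal F$, its outputs converge weakly to the solution of $BVI(H,G,F)$. Put

$$p(G)=\inf\{p\ge1:\ \text{some convergent method has } V_p(x^k)<\infty \text{ for all } F\in\mathcal F\},$$

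with $\inf\emptyset=\infty$.

The class $\mathcal F$ satisfies $(A_1)$, $(A_2)$ and the lower-level hypotheses of [1]. Thus a lower bound on $p(G)$ applies to every method that converges under those hypotheses.

### 3.1. Algorithm 1

**Initialization.** Choose $\xi\in(0,1/L_F)$, $\gamma\in[0,1-\xi L_F)$ and summable tolerances $\varepsilon_k\ge0$. Set $Q_0=H$ and $k=0$.

**Step 1.** Let $\{u^k\}=Sol(Q_k,G)$. Compute $x^k$ with $\|x^k-u^k\|\le\varepsilon_k$.

**Step 2.** Compute $y^k=\Pi_C(x^k-\xi Fx^k)$ and $v^k=x^k-y^k-\xi(Fx^k-Fy^k)$.

**Step 3.** Set
$$Q_{k+1}=Q_k\cap\{w:\langle v^k,w-y^k\rangle\le\gamma\|x^k-y^k\|^2\}.$$
Increase $k$ by one and return to Step 1.

If $\varepsilon_k>0$, Step 1 takes finitely many iterations of the contraction $\Pi_{Q_k}(I-\beta L^{-2}G)$. The proofs use three auxiliary lemmas.

**Lemma 3.1.** *Every bounded infinite chain converges strongly. In any chain, $s_j=\|x_j-x_{j-1}\|$ satisfies*

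$$s_j\le\frac{\|Gx_j\|}{\beta},\qquad s_j^2\le\kappa^2\|x_j-x_i\|^2+\frac2\beta\langle Gx_i,x_j-x_i\rangle\quad(i<j). \tag{3.1}$$

**Proof.** A weak cluster point $\bar x$ satisfies $\langle Gx_i,\bar x-x_i\rangle\ge0$ for all $i$. Hence $\beta\|\bar x-x_i\|^2\le\langle G\bar x,\bar x-x_i\rangle$, so weakly convergent subsequences converge strongly. Two cluster points therefore satisfy $\langle G\bar x,\bar y-\bar x\rangle\ge0$ and $\langle G\bar y,\bar x-\bar y\rangle\ge0$, and so coincide.

Next, $\beta s_j^2\le\langle Gx_j,x_j-x_{j-1}\rangle$, which gives the first bound. Since $\langle Gx_i,x_{j-1}-x_i\rangle\ge0$, it also gives
$$\beta s_j^2\le L\|x_j-x_i\|s_j+\langle Gx_i,x_j-x_i\rangle.$$
Young's inequality gives the second bound. ∎

**Lemma 3.2.** *For all $x,x',y,y'\in H$,*
$$\begin{aligned}\langle Gy,y'-y\rangle\ge{}&\langle Gx,x'-x\rangle-\langle Gx,y-x\rangle+\langle Gx',y'-x'\rangle\\&-L\|x'-x\|\,\|y'-x'\|-L\|y-x\|\,\|y'-y\|.\end{aligned}$$

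**Proof.** The left side equals the first three terms on the right plus $\langle Gx-Gx',y'-x'\rangle+\langle Gy-Gx,y'-y\rangle$. ∎

**Lemma 3.3** (Johnson–Lindenstrauss [21]). *Let $X$ be a finite set of at least two vectors in a Euclidean space, and let $0<\varepsilon<1$. There is a linear map $T$ into $\mathbb R^k$, where $k\le c_0\varepsilon^{-2}\log|X|$ and $c_0$ is absolute, such that $\big|\|Tx\|^2-\|x\|^2\big|\le\varepsilon\|x\|^2$ for all $x\in X$.*

### 3.2. Convergence

**Theorem 3.1.** *Under $(A_1)$–$(A_3)$, the sequences $(x^k)$ and $(y^k)$ of Algorithm 1 converge strongly to $u$. Moreover, $(u^k)$ is a chain, and for every $p\ge1$*

$$\|u^k-o\|\le\frac{2\|Gu\|}{\beta},\qquad V_p(x^k)\le V_p(u^k)+2\sum_k\varepsilon_k. \tag{3.2}$$

**Proof.** Let $w\in Sol(C,F)$. The projection inequality gives $\langle x^k-\xi Fx^k-y^k,w-y^k\rangle\le0$, and pseudomonotonicity gives $\langle Fy^k,w-y^k\rangle\le0$. Hence $Sol(C,F)\subset Q_k$ for all $k$.

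The sets $Q_k$ decrease, so $(u^k)$ is a chain. From $\langle Gu^k,u-u^k\rangle\ge0$ we get $\|u^k-u\|\le\|Gu\|/\beta$. Also $\|u-o\|\le\|Gu\|/\beta$. These bounds and Minkowski's inequality prove (3.2).

By Lemma 3.1, $u^k\to\bar u$ for some $\bar u$. Since $u^{k+1}\in Q_{k+1}$,
$$(1-\xi L_F-\gamma)\|x^k-y^k\|^2\le\langle v^k,x^k-u^{k+1}\rangle\le2\|x^k-y^k\|\,\|x^k-u^{k+1}\|.$$
Thus $x^k,y^k\to\bar u$ and $\bar u=\Pi_C(\bar u-\xi F\bar u)$, that is, $\bar u\in Sol(C,F)$. Passing to the limit in $\langle Gu^k,w-u^k\rangle\ge0$ gives $\bar u=u$. ∎

### 3.3. The criterion for quadratic variation

**Theorem 3.2.** *Assume $(A_3)$ and $\dim H\ge3$. The following are equivalent.*

1. *$G$ has an objective.*
2. *There is a continuous $\varphi$ with $0\le\varphi(x)\le M_\kappa\|x-o\|^2$, where $M_\kappa$ depends only on $\kappa$, such that*
$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \varphi(y)\ge\varphi(x)+\|y-x\|^2. \tag{3.3}$$
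3. *Every bounded chain has finite $2$-variation.*
4. *Every bounded chain has finite $p$-variation for every $p>2$.*

*For affine $G$, these conditions hold exactly when the linear part is self-adjoint.*

**Proof.** For a finite-dimensional affine subspace $E$, let $G_E$ be $G|_E$ followed by the orthogonal projection onto the direction space of $E$. It satisfies $(A_3)$ on $E$, and its chains are chains of $G$. By Rademacher's theorem it is differentiable almost everywhere.

Call a three-dimensional $E$ *twisted* if $\langle G_E,\operatorname{curl}G_E\rangle\neq0$ on a set of positive measure. Equivalently, the form $\alpha=\langle G_E,dx\rangle$ does not satisfy $\alpha\wedge d\alpha=0$ almost everywhere. We shall show that all four conditions hold if no subspace is twisted, and that all fail otherwise.

Replacing $G$ by $x\mapsto G(o+\rho x)/(\beta\rho)$, with $\rho>0$, only translates and rescales chains. We may therefore assume $o=0$, $\beta=1$ and $L=\kappa$ when convenient.

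**Lemma 3.4.** *Let $\dim H\ge2$, $o=0$ and $\beta=1$. Fix a unit vector $n$ and put $H'=H\setminus\{tn:t\le0\}$. There are $M=M(L)\ge1$ and a continuous function $\psi$ on $H'$ with $0\le\psi(x)\le M\|x\|^2$ and the following property. If a segment $[x,y]\subset H'$ lies in a two-dimensional linear subspace containing $n$, then*

$$\psi(y)-\psi(x)=\int_0^1\lambda(t)\,\langle G(x+t(y-x)),y-x\rangle\,dt \tag{3.4}$$

*for some function $\lambda$ with values in $[1/M,M]$. If $\dim H\ge3$ and no subspace is twisted, the same holds for every segment in $H'$.*

**Proof.** For $q\perp n$ put $\omega(q)=\cos\|q\|\,n+\frac{\sin\|q\|}{\|q\|}q$, with $\omega(0)=n$. This map is smooth and $\|D\omega\|\le1$. The formula $x=e^z\omega(q)$, with $\|q\|<\pi$ and $z\in\mathbb R$, gives smooth coordinates on $H'$. Put
$$W(x)=\frac{\|x\|\,Gx}{\langle Gx,x\rangle},\qquad b(q,z)=-D\omega(q)^*W(e^z\omega(q)).$$
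Since $\langle Gx,x\rangle\ge\|x\|^2$ and $\|Gx\|\le L\|x\|$, we have $\|W\|\le L$, and the local Lipschitz constant of $W$ at $x$ is at most $3L^2/\|x\|$. So on $\{\|q\|\le4\}\times\mathbb R$ the map $b$ is bounded by $L$, is Lipschitz, and is $3L^2$-Lipschitz in $z$. Along any smooth path in $H'$,

$$\langle Gx,\dot x\rangle=\langle Gx,x\rangle\big(\dot z-\langle b(q,z),\dot q\rangle\big). \tag{3.5}$$

Define $Z(q,c)=\zeta(1)$, where $\zeta'(t)=\langle b(tq,\zeta(t)),q\rangle$ and $\zeta(0)=c$. Then $\zeta(t)=Z(tq,c)$ and $|Z(q,c)-c|\le\pi L$. By Gronwall's inequality, $Z$ is Lipschitz and

$$\Lambda^{-1}\le\frac{Z(q,c)-Z(q,c')}{c-c'}\le\Lambda\quad(c\ne c'),\qquad\Lambda=e^{3\pi L^2}. \tag{3.6}$$

Hence $Z(q,c)=z$ defines a Lipschitz function $c(q,z)$. Set $\psi=e^{2c}$. Then $e^{-2\pi L}\le\psi(x)/\|x\|^2\le e^{2\pi L}$.

Let $(q(t),z(t))$ be the coordinates of the segment. Suppose for now that, for every constant $c_1$,

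$$\frac{d}{dt}Z(q(t),c_1)=\big\langle b\big(q(t),Z(q(t),c_1)\big),\dot q(t)\big\rangle. \tag{3.7}$$

Write $c(t)=c(q(t),z(t))$. As $s\to t$,
$$Z(q(s),c(s))-Z(q(s),c(t))=z(s)-Z(q(s),c(t))=(s-t)\big(\dot z-\langle b,\dot q\rangle\big)+o(s-t).$$
By (3.6), for almost every $t$ the derivative $\dot c$ equals $\dot z-\langle b,\dot q\rangle$ times a factor in $[\Lambda^{-1},\Lambda]$. Together with (3.5) and the bounds on $\psi$, this proves (3.4).

If the segment lies in a plane through $0$ containing $n$, then $q(t)$ stays on a line through $0$. In that case (3.7) is the differential equation defining $Z$.

Now suppose that no subspace is twisted. Restrict everything to a three-dimensional linear subspace containing $n$ and the segment, so that $q$ and $b$ take values in $\mathbb R^2$. By (3.5), the form $dz-b_1dq_1-b_2dq_2$ is a locally Lipschitz multiple of $\alpha$. Therefore
$$\mathcal R(b):=\partial_1b_2-\partial_2b_1+b_1\partial_zb_2-b_2\partial_zb_1=0\quad\text{a.e. on }\{\|q\|<\pi\}\times\mathbb R.$$

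Let $b^\varepsilon$ be mollifications of $b$, and construct $\zeta^\varepsilon$ and $Z^\varepsilon$ from them. For $h\in\mathbb R^2$ put $\Delta(t)=\langle\nabla_q\zeta^\varepsilon(t)-t\,b^\varepsilon(tq,\zeta^\varepsilon(t)),h\rangle$. Differentiation gives
$$\Delta'=\langle\partial_zb^\varepsilon,q\rangle\Delta+t\det(h,q)\,\mathcal R(b^\varepsilon),\qquad\Delta(0)=0.$$
Consequently,
$$\|\nabla_qZ^\varepsilon-b^\varepsilon(q,Z^\varepsilon)\|\le\pi\Lambda\int_0^1\big|\mathcal R(b^\varepsilon)\big(tq,Z^\varepsilon(tq,c)\big)\big|\,dt.$$
The functions $\mathcal R(b^\varepsilon)$ are uniformly bounded and tend to $0$ almost everywhere. For fixed $t>0$, the maps $(q,c)\mapsto(tq,Z^\varepsilon(tq,c))$ are injective, are uniformly bounded on bounded sets, and have Jacobian at least $t^2/\Lambda$. So the right side tends to $0$ in $L^1_{\rm loc}(dq\,dc)$.

Since $Z^\varepsilon\to Z$ uniformly, $\nabla_qZ=b(q,Z)$ in the sense of distributions. Both $Z$ and $b(q,Z)$ are continuous, so this holds classically at every point. This proves (3.7). ∎

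We next construct divergent chains. Let $E$ be a finite-dimensional affine subspace. Call $\bar x\in E$ *regular* if $G_E\bar x\ne0$, the derivative $A=DG_E(\bar x)$ exists, and for every $\varepsilon>0$ the set
$$\{x\in E:\|x-\bar x\|<\varepsilon,\ \|DG_E(x)-A\|<\varepsilon\}$$
has positive measure. By Lebesgue's differentiation theorem, almost every point is regular.

A *pattern* at $\bar x$ consists of numbers $R>0$, $\theta\in(0,1)$, $z_1,\dots,z_N\in\mathbb R$, and vectors $q_1,\dots,q_N$ parallel to $E$ and orthogonal to $G_E\bar x$, such that:

- (P1) $\|q_i\|<(1-\theta)R$ and $|z_i|+\theta^2+LR^2\theta<1$ for all $i$.
- (P2) $z_j-z_i+\langle Aq_i,q_j-q_i\rangle>2(1+LR^2)\theta^2+2LR\theta\|q_j-q_i\|$ for all $i<j$.
- (P3) $\|q_j-q_i\|>2R\theta$ for at least one pair $i<j$.

**Lemma 3.5.** *If a regular point of $E$ has a pattern with $N\theta^p>1$, then $E$ contains a $p$-divergent chain.*

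**Proof.** Work in $E$, write $G$ for $G_E$, and put $g=G\bar x$. We take $\varepsilon>0$ small, and then $r_0\in(0,\varepsilon]$ small. Constants in $O(\cdot)$ depend only on the pattern, $L$ and $g$.

By regularity, for some $\rho>0$ the compact set
$$B=\{a:\|a-\bar x\|\le\varepsilon,\ \ \|Gy-Ga-A(y-a)\|\le2\varepsilon\|y-a\|\text{ whenever }\|y-a\|\le\rho\}$$
has positive measure. We require $Rr_0\le\min\{\varepsilon,\rho\}$.

*Repeating the pattern at all scales.* Let $U$ be the closed ball of radius $2\varepsilon$ about $\bar x$, and let $\hat G=G\circ\Pi_U$. For $0<r\le r_0$ define
$$T_i^rx=x+rq_i+\frac{r^2z_i-r\langle\hat Gx,q_i\rangle}{\langle\hat Gx,g\rangle}\,g.$$
The map $T_i^r-I$ has Lipschitz constant $O(r)$, and

$$T_i^rx=x+rq_i+O(\varepsilon r)\quad(x\in E),\qquad\langle Gx,T_i^rx-x\rangle=r^2z_i\quad(x\in U). \tag{3.8}$$

Put $r_k=r_0\theta^k$. For a word $w\in\Omega=\{1,\dots,N\}^{\mathbb N}$, set $x_w^0=x$ and $x_w^{k+1}=T^{r_k}_{w_{k+1}}x_w^k$. By (P1), $\|x_w^{k+1}-x_w^k\|\le(1-\theta)Rr_k$. Hence $\Gamma_w(x)=\lim_kx_w^k$ exists and is continuous in $(x,w)$.

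The Lipschitz constant of $\Gamma_w-I$ is at most $\prod_k(1+O(r_k))-1<1$. So $\Gamma_w$ is a Lipschitz surjection of $E$. Since it sends null sets to null sets, $\Gamma_w^{-1}(B)$ has positive measure. Give $\Omega$ the uniform product measure. By Fubini's theorem, we can fix $x$ such that
$$\Omega_0=\{w:\Gamma_w(x)\in B\}$$
has positive measure. From now on write $\Gamma_w=\Gamma_w(x)$.

For $w\in\Omega_0$, all points $x_w^k$ lie in $U$. For $l\ge k$ we claim that

$$\|x_w^l-x_w^k\|\le Rr_k,\qquad|\langle Gx_w^k,x_w^l-x_w^k\rangle|\le r_k^2. \tag{3.9}$$

The first bound follows by summing the steps. The second follows by downward induction on $k$. Indeed, splitting at $x_w^{k+1}$ and using (3.8) bounds its left side by $|z_{w_{k+1}}|r_k^2+r_{k+1}^2+LR^2r_kr_{k+1}$, and (P1) applies. Letting $l\to\infty$, (3.9) also holds with $\Gamma_w$ in place of $x_w^l$.

*The chain inequality.* Let $w<w'$ in the lexicographic order, with both words in $\Omega_0$. Suppose they first differ at position $k+1$, with letters $i<j$. Put $r=r_k$, $y=x_w^{k+1}$ and $y'=x_{w'}^{k+1}$.

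Both $x_w^k$ and $y$ are within $Rr$ of $\Gamma_w\in B$. Hence $Gy-Gx_w^k=rAq_i+O(\varepsilon r)$, and (3.8) gives
$$\langle Gy,y'-y\rangle=r^2\big(z_j-z_i+\langle Aq_i,q_j-q_i\rangle+O(\varepsilon)\big).$$
Lemma 3.2 and (3.9) give
$$\langle G\Gamma_w,\Gamma_{w'}-\Gamma_w\rangle\ge\langle Gy,y'-y\rangle-2(1+LR^2)\theta^2r^2-2LR\theta r\|y'-y\|.$$
By (P2), this is positive for small $\varepsilon$. Thus every increasing sequence in $\Omega_0$ gives a chain in $B$. If $i,j$ is the pair in (P3), then also $\|\Gamma_{w'}-\Gamma_w\|\ge cr_k$ for a fixed $c>0$.

*Counting jumps.* A cylinder of depth $m$ is the set of words with a given prefix of length $m$. Suppose that $\Omega_0$ has relative measure greater than $1-1/(2N)$ in such a cylinder. For $k\ge m$, at least half of its $N^{k-m}$ subcylinders of depth $k$ then meet $\Omega_0$ in each of their $N$ parts of depth $k+1$. Choose a pair of words as in (P3) from each of these. This gives a finite chain whose increments have $p$-th powers summing to at least $\frac12N^{k-m}(cr_0\theta^k)^p$. The sum exceeds $1$ for large $k$.

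By the martingale convergence theorem, almost every $w\in\Omega_0$ is a density point of $\Omega_0$ with respect to cylinders. Choose one with $w_{m+1}\ne1$ for infinitely many $m$. For these $m$, the cylinders with prefix $w_1\dots w_m1$ increase lexicographically, and the relative measure of $\Omega_0$ in them tends to $1$. Concatenating the finite chains obtained in them proves the lemma. ∎

**Lemma 3.6.** *Every three-dimensional affine subspace $E$ contains a $p$-divergent chain for each $p\in[1,2)$. If $E$ is twisted, it contains one for some $p>2$.*

**Proof.** Take a regular point $\bar x$. Choose an orthonormal basis $e_1,e_2$ of the directions in $E$ orthogonal to $G_E\bar x$, ordered so that
$$\sigma=\tfrac12\big(\langle Ae_1,e_2\rangle-\langle Ae_2,e_1\rangle\big)\ge0.$$
At $\bar x$ we have $|\langle G_E,\operatorname{curl}G_E\rangle|=2\sigma\|G_E\|$. So if $E$ is twisted, we can choose $\bar x$ with $\sigma>0$. For $q,q'$ in the span of $e_1,e_2$, expanding $\langle A(q'-q),q'-q\rangle$ gives

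$$\langle Aq,q'-q\rangle-\tfrac12\langle Aq',q'\rangle+\tfrac12\langle Aq,q\rangle\ge\sigma\det(q,q')-\tfrac L2\|q'-q\|^2. \tag{3.10}$$

Fix $\delta\in(0,\frac12)$, and put $R=\sqrt{\delta/L}$ and $\eta=\sigma/(4L)\le\frac14$. Consider the helix
$$q(t)=\tfrac R2\big(\cos(t/\delta)\,e_1+\sin(t/\delta)\,e_2\big),\qquad z(t)=t-\tfrac12\langle Aq(t),q(t)\rangle.$$
Let $(q_i,z_i)$ be its values on a maximal grid in $[-1+\delta,1-\delta]$ that starts at the left endpoint and has spacing $h_0=2(1+2\delta)\theta^2/(1+\eta)$. For small $\theta$, (P1) holds because $|z(t)|\le|t|+\delta/8$. Condition (P3) holds because the $q_i$ become dense in a fixed arc.

Take two grid points at distance $h\ge h_0$. By (3.10), the left side of (P2) is at least
$$f(h)=h+\eta\delta\sin(h/\delta)-\tfrac\delta4\big(1-\cos(h/\delta)\big).$$
The right side is at most $2(1+\delta)\theta^2+\theta h$. We have $f'\ge\frac12$ and $f'(0)=1+\eta$. Hence, as $\theta\to0$,
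$$f(h)-\theta h\ge f(h_0)-\theta h_0=\big(2+4\delta+o(1)\big)\theta^2.$$
So (P2) holds for small $\theta$. Finally,
$$N\theta^2\ge\frac{(1-\delta)(1+\eta)}{1+2\delta}.$$
For $p<2$ this gives $N\theta^p>1$ when $\theta$ is small. If $\sigma>0$, choose $\delta$ so that the right side exceeds $1$. Then $N\theta^p>1$ for some $p>2$. Apply Lemma 3.5. ∎

We now finish the proof of Theorem 3.2. Condition 2 implies condition 1 directly and condition 3 by telescoping. Condition 3 implies condition 4. It remains to consider two cases.

**Case 1: no subspace is twisted.** Normalize $o=0$ and $\beta=1$, and take $\psi$ from Lemma 3.4. Since $\dim H\ge3$, the pairs $(x,y)$ with $x,y,n$ linearly independent are dense, and their segments lie in $H'$. By (3.4) and continuity,
$$|\psi(y)-\psi(x)|\le ML\max\{\|x\|,\|y\|\}\,\|y-x\|\qquad(x,y\in H').$$
So $\psi$ extends continuously to $H$.

If $[x,y]\subset H'$ and $\langle Gx,y-x\rangle>0$, the integrand in (3.4) is at least $t\|y-x\|^2/M$. Thus $\varphi=2M\psi$ satisfies $\varphi(y)\ge\varphi(x)+\|y-x\|^2$. By density this holds whenever $\langle Gx,y-x\rangle>0$. If $\langle Gx,y-x\rangle=0$ and $x\neq y$, replace $x$ by $x+t(y-x)$ and let $t\downarrow0$. This proves condition 2, and hence all four conditions.

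**Case 2: some subspace $E$ is twisted.** By Lemma 3.6, condition 4 fails, and so do conditions 2 and 3. To exclude condition 1, use the notation of that lemma with $\sigma>0$ and $g=G_E\bar x$. Put
$$q_k=\cos\tfrac{2\pi k}m\,e_1+\sin\tfrac{2\pi k}m\,e_2,\qquad y_k=\bar x+rq_k-\frac{r^2\langle Aq_k,q_k\rangle}{2\|g\|^2}\,g.$$
By (3.10), as $r\to0$,
$$\langle Gy_k,y_{k+1}-y_k\rangle\ge r^2\Big(\sigma\sin\tfrac{2\pi}m-L\big(1-\cos\tfrac{2\pi}m\big)+o(1)\Big).$$
This is positive for large $m$ and small $r$. Then $y_k$ is the unique solution of (1.1) on $[y_k,y_{k+1}]$. An objective would satisfy $\varphi(y_0)<\dots<\varphi(y_m)=\varphi(y_0)$, which is impossible.

Finally, let $Gx=A(x-o)$. If $A$ is self-adjoint, then $\langle A(x-o),x-o\rangle$ is an objective. Otherwise choose $v,w$ with $\langle Av,w\rangle\ne\langle Aw,v\rangle$, and a three-dimensional linear subspace $E$ containing them. The affine map $G_E$ is onto, so at some point it is a nonzero vector orthogonal to $v$ and $w$. Near that point $\sigma>0$, and $E$ is twisted. ∎

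### 3.4. Arbitrary methods

**Theorem 3.3.** *Assume $(A_3)$ and $\dim H\ge4$. Then $p(G)\ge2$, with equality if and only if $G$ has an objective. More precisely:*

*(a) If $G$ has an objective, then for all $C,F$ satisfying $(A_1)$ and $(A_2)$, Algorithm 1 has*
$$V_2(x^k)\le2\sqrt{M_\kappa}\,\frac{\|Gu\|}\beta+2\sum_k\varepsilon_k.$$

*(b) If $G$ has no objective, there is $p>2$, depending only on $G$, such that every convergent method has $V_p(x^k)=\infty$ for some $F\in\mathcal F$.*

**Proof.** Part (a) follows from (3.2) and (3.3). For the lower bounds we make a method follow divergent chains.

**Lemma 3.7.** *Suppose that a finite-dimensional subspace $Y\subset H$ contains uncountably many pairwise disjoint affine subspaces, each containing a $p$-divergent chain. Then every convergent method has $V_p(x^k)=\infty$ for some $F\in\mathcal F$.*

**Proof.** Choose one chain in each affine subspace. By Lemma 3.1, these chains belong to the separable space of convergent sequences in $Y$ with the supremum norm. After discarding countably many, we obtain a family $\mathcal C$ without isolated points.

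We answer the queries while maintaining three objects: a function $f$ that is the maximum of $0$ and finitely many continuous affine functions, an index $k$, and a nonempty bounded relatively open set $\mathcal U\subset\mathcal C$. Initially $f=0$ and $k=0$. Let $P_fy$ be the minimizer of $f+\frac12\|\cdot-y\|^2$. We preserve two properties:

- (I1) $f(a_j)=0$ for all $a\in\mathcal U$ and $j\ge k$.
- (I2) Every past query $y$ received the answer $y-P_fy$, and $f(P_fy)>0$.

To *add* an affine function $\ell$ means to replace $f$ by $\max\{f,\lambda\ell\}$. At the $m$-th addition we take $\lambda>0$ so small that $\|\lambda\nabla\ell\|\le2^{-m}$ and the values $f(P_fy)$ in (I2) do not change. Increasing $f$ without changing its value at $P_fy$ does not change $P_fy$. Hence (I2) is preserved.

*Answering a query $y$.* Put $z=P_fy$. If $f(z)>0$, answer $y-z$.

Otherwise choose a chain in $\mathcal U$ whose affine subspace misses $z$. Take a continuous affine $\ell$ equal to $-1$ on that subspace and to $1$ at $z$. Shrink $\mathcal U$ so that $\ell\le0$ on all its chains, and add $\ell$. By strong convexity, the new proximal point $z'$ satisfies $\frac12\|z'-z\|^2\le\lambda$. Take $\lambda$ small enough that $\ell(z')>0$, and answer $y-z'$.

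*The limit instance.* Consider any finite or infinite run of this kind, and let $f_\infty$ be the supremum of the functions $f$. By (I1), their nested zero sets meet a fixed compact subset of $Y$. So $f_\infty$ has a zero, and it is convex, nonnegative and $1$-Lipschitz.

The map $F=I-P_{f_\infty}$ agrees with all the answers. It is the $1$-Lipschitz gradient of the Moreau envelope of $f_\infty$, and $Sol(H,F)=\{f_\infty=0\}$. Its values are subgradients of $f_\infty$, so they lie in the closed convex hull of $0$ and the slopes $\lambda\nabla\ell$. This hull is compact. The graph of a continuous monotone map on $H$ is sequentially weak-strong closed, so $F$ sends weakly convergent sequences to strongly convergent ones, with the correct limit. Thus $F\in\mathcal F$.

*Forcing movement.* We proceed in rounds. At the start of a round, with current index $k_0$, choose $a\in\mathcal U$. Choose $k_1>k_0$ and $\delta>0$ such that
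$$\sum_{j=k_0}^{k_1-1}\|c_{j+1}-c_j\|^p\ge1\quad\text{whenever }\|c_j-a_j\|<\delta\text{ for }k_0\le j\le k_1.$$
Shrink $\mathcal U$ into the ball of radius $\eta$ about $a$, with $\eta>0$ specified below. For $k=k_0,\dots,k_1$ in turn, add
$$\ell_k(w)=\langle Ga_k,a_k-w\rangle-\eta\|Ga_k\|.$$
This preserves (I1), because $a$ is a chain. After each such addition, run the method until it produces a new output $x$ with $\|\Pi_Yx-a_k\|<\delta$.

Suppose that, for some $k$, no such output appears. The limit instance then has $Sol(H,F)\subset\{\ell_k\le0\}$. By (I1) and compactness, $Sol(H,F)$ contains a point $x'$ with $\|x'-a_k\|\le\eta$. For its bilevel solution $u$ and $t=\|u-a_k\|$, we get
$$\beta t^2\le\langle Gu,x'-a_k\rangle+\langle Ga_k,a_k-u\rangle\le(2\|Ga_k\|+Lt)\,\eta.$$
We choose $\eta$ at the start of the round so small that this forces $t<\delta$ for each $k_0\le k\le k_1$. The projections of the outputs onto $Y$ converge to $\Pi_Yu$, so the required output does appear, a contradiction.

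Every round therefore ends and contributes at least $1$ to $V_p^p$. The limit instance of all the rounds proves the lemma. ∎

Since $\dim H\ge4$, every three-dimensional affine subspace $E$ has pairwise disjoint translates $E+sv$, $s\in\mathbb R$, for a suitable $v$. Lemmas 3.6 and 3.7 give $p(G)\ge2$.

If $G$ has no objective, some $E$ is twisted. As $s\to0$, the maps $x\mapsto G_{E+sv}(x+sv)$ converge uniformly to $G_E$ with bounded derivatives. Their curls therefore converge weak-* in $L^\infty$, and the products of the maps with their curls converge as distributions. So $E+sv$ is twisted for all small $s$.

By Lemma 3.6, each of these subspaces contains a $p_s$-divergent chain with $p_s>2$. For some integer $m$, uncountably many $p_s$ exceed $p=2+1/m$. The corresponding chains are $p$-divergent, and Lemma 3.7 proves (b). ∎

### 3.5. Finite dimension

**Theorem 3.4.** *Let $H=\mathbb R^d$ with $d\ge2$.*

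*(a) Under $(A_3)$, every chain satisfies $V_d(x_i)\le M_{d,\kappa}\sup_i\|x_i-o\|$, where $M_{d,\kappa}$ depends only on $d$ and $\kappa$. Consequently, under $(A_1)$–$(A_3)$, Algorithm 1 has*
$$V_d(x^k)\le2M_{d,\kappa}\frac{\|Gu\|}\beta+2\sum_k\varepsilon_k,$$
*and $p(G)\le d$.*

*(b) There is an absolute constant $c>0$ such that, for all sufficiently large $d$, some strongly monotone affine map has $p(G)\ge c\,d^{1/3}/\log d$.*

**Proof.** (a) We apply Lemma 3.4 on half-planes and then average over the half-planes.

Normalize $o=0$ and $\beta=1$, and take a finite chain in the unit ball. With $s_j=\|x_j-x_{j-1}\|$, it suffices to bound $\sum s_j^d$ in terms of $d$ and $L$. We consider only indices with $s_j>0$. By (3.1), $s_j\le L\|x_j\|$, so these points are nonzero.

Choose a unit vector $n$ parallel to none of them. Write $x_j=\alpha_jn+t_jv_j$, where $0<t_j\le1$ and $v_j$ lies in the unit sphere $\Sigma$ of $n^\perp$. Let $\tau\in(0,1/(25L^2)]$ be a small constant depending only on $L$.

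Fix $v\in\Sigma$, and call $j$ *active* if $\|v-v_j\|\le\tau s_j$. For active $j$ put $x_j'=\alpha_jn+t_jv$. Then
$$\|x_j'\|=\|x_j\|,\qquad\|x_j'-x_j\|\le\tau s_j,\qquad\langle Gx_j,x_j'\rangle\ge\tfrac12\|x_j\|^2.$$
Define $y_j=\mu_jx_j'$ by requiring $\langle Gx_j,y_j-x_j\rangle=-\tau s_j^2$. Solving for $\mu_j$ gives $|\mu_j-1|\le4L\tau s_j/\|x_j\|<1$. Thus
$$\|y_j\|\le2,\qquad\|y_j-x_j\|\le5L\tau s_j,$$
and all the $y_j$ lie in the half-plane $\{\alpha n+tv:\alpha\in\mathbb R,\ t>0\}\subset H'$.

For active $i<j$ put
$$a=\langle Gx_i,x_j-x_i\rangle\ge0,\quad\rho=\|y_j-y_i\|,\quad D=a+\|x_j-x_i\|^2,\quad U=a+\tau s_i^2+\rho^2.$$
By (3.1), $s_j^2\le2L^2D$. Also $\|x_j-x_i\|\le\rho+5L\tau(s_i+s_j)$, so
$$D\le a+3\rho^2+75L^2\tau^2s_i^2+150L^4\tau^2D\le3U+\tfrac12D.$$
Hence $D\le6U$ and $s_j^2\le12L^2U$. Lemma 3.2 and Young's inequality now give
$$\begin{aligned}\langle Gy_i,y_j-y_i\rangle&\ge a+\tau s_i^2-\tau s_j^2-5L^2\tau\big(\|x_j-x_i\|s_j+s_i\rho\big)\\&\ge a+\tfrac12\tau s_i^2-c_L\tau U,\end{aligned}$$
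where $c_L$ depends only on $L$. At the point $y_i+t(y_j-y_i)$, strong monotonicity adds at least $t\rho^2$ to this lower bound. So (3.4) yields, for $\tau\le1/(4M^2c_L)$,
$$\psi(y_j)-\psi(y_i)\ge\frac U{2M}-Mc_L\tau U\ge\frac U{4M}\ge\frac{s_j^2}{48ML^2}.$$

Sum over consecutive active indices. Since $0\le\psi(y_j)\le4M$ and the first active step has length at most $2$,
$$\sum_{j\text{ active}}s_j^2\le4+192M^2L^2.$$
For $v$ uniformly distributed on $\Sigma$, the index $j$ is active with probability at least $c_d(\tau s_j)^{d-2}$, where $c_d>0$. For $d=2$ one can take $c_2=\frac12$. Taking expectations bounds $\sum s_j^d$. The statement about Algorithm 1 follows from (3.2).

(b) Fix $m\ge1$, and take orthonormal vectors indexed by the binary words of length less than $m$. For $w\in\{0,1\}^m$, let $a_w$ be the sum of the vectors indexed by those prefixes of $w$ that are followed by $0$. Define $b_w$ in the same way with $1$. Then $\|a_w\|^2+\|b_w\|^2=m$. Moreover, $\langle a_w,b_{w'}\rangle$ equals $1$ if $w<w'$ lexicographically, and $0$ otherwise.

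Apply Lemma 3.3 with $\varepsilon=1/(2m)$ to all the vectors $a_w$, $b_w$ and $a_w\pm b_{w'}$. We get a map $T$ into $\mathbb R^k$ with $k=O(m^3)$. On $\mathbb R^{2k}$ put
$$J(a,b)=(-b,a),\qquad q_w=\frac{(Ta_w,Tb_w)}{\sqrt{2m}}.$$
Then $\|q_w\|\le1$, and polarization gives
$$\langle Jq_w,q_{w'}\rangle\ge\frac{1-\varepsilon m}{2m}=\frac1{4m}=:\delta\qquad(w<w').$$

Suppose $d\ge2k+2$. Extend $J$ by zero to $\mathbb R^d$, choose a unit vector $e\perp\mathbb R^{2k}$, and set
$$Gx=e+\tfrac\delta4x+Jx.$$
This map is strongly monotone and $2$-Lipschitz. On $E=\mathbb R^{2k}\oplus\mathbb Re$ the origin is regular. We claim that the $N=2^m$ vectors $q_w$ form a pattern there, with $z_w=0$, $L=R=2$ and $\theta=\delta/40$.

Condition (P1) is immediate. The left side of (P2) is at least $\delta/2=20\theta$, while the right side is at most $18\theta^2+16\theta<20\theta$. Condition (P3) follows from $\|q_{w'}-q_w\|\ge\langle Jq_w,q_{w'}-q_w\rangle\ge\delta>4\theta$.

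For a unit vector $v\perp E$, the same pattern works in every translate $E+sv$. Lemmas 3.5 and 3.7 give
$$p(G)\ge\frac{m\log2}{\log(160m)}.$$
Choosing $m$ of order $d^{1/3}$ proves (b). ∎

**Remark 3.1.** Theorem 3.2 needs $\dim H\ge3$. In the plane, every bounded chain has finite quadratic variation by Theorem 3.4(a). Yet $Gx=(x_1-x_2,\ x_2+x_1)$ has no objective, by the polygon argument of Case 2 applied to a regular pentagon centred at $0$.

**Remark 3.2.** The upper bounds for chains also apply to Tikhonov regularization. Suppose in addition that $F$ is monotone on $C$. Let $\{x_t\}=Sol(C,F+tG)$ for $t>0$, and put $x_0=u$. Adding the two defining inequalities gives
$$(t-s)\langle Gx_t,x_s-x_t\rangle\ge s\beta\|x_s-x_t\|^2\qquad(t>s\ge0).$$
The case $s=0$ shows that the path is bounded, and every decreasing sequence of parameters gives a chain. So the path has finite $d$-variation in $\mathbb R^d$, $d\ge2$. It has finite quadratic variation when $\dim H\ge3$ and $G$ has an objective.

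## 4. Conclusion

For a strongly monotone Lipschitz upper-level map in dimension at least four, a deterministic convergent method can guarantee finite quadratic variation exactly when the map has an objective. For affine maps, any asymmetry raises the best exponent above two. In $\mathbb R^d$, $d\ge2$, the half-space method has finite $d$-variation, and the conditioning of $G$ affects only the constant in that bound.

The largest exponent in $\mathbb R^d$ is not determined here: for large $d$ it lies between $c\,d^{1/3}/\log d$ and $d$. The lower bounds do not cover randomized methods, and in dimension three they are proved only for chains. In infinite dimension, we give no upper bound on $p(G)$ for maps without an objective.
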